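# Scale-free self-training gives myopic AI agents a grain of truth when equilibrium is robustly unique

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees that Bayesian AI agents approach Nash equilibrium assume a grain of truth: each prior must already give weight to how the rivals really behave. A language model's prior, however, comes from data on earlier agents. We ask when retraining on the transcripts of earlier generations closes this gap. We study posterior-sampling agents with softmax responses and private payoff types, in repeated games of fixed finite length.

The answer depends on how data are weighted by age. Suppose the weights are *scale-free*, for example proportional to 1/age, and training errors vanish. Suppose also that agents are myopic, that their private information is their own action costs, and that the stage game has a unique logit equilibrium for every cost distribution and temperature. Then self-training converges from every full-support initial model. In the limit priors are correct, and the expected number of rounds that are not approximately Nash is bounded independently of the match length. The guarantee fails for every running average, including replacing or accumulating data, and for every other power law.

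For arbitrary games and forward-looking agents we prove an exact local criterion. An equilibrium is stable under some common weighting rule, fixed in advance, if and only if its response Jacobian has no real eigenvalue of at least one. In that case every common scale-free rule stabilizes it.

## 1 Introduction

AI agents increasingly set prices, place bids and run promotions against one another. Whether such markets settle into equilibrium depends on what the agents believe about their rivals.

Kang (2026) models a reasoning agent as a posterior sampler. It keeps a finite menu of hypotheses about its opponents, draws one from its posterior, and responds to the draw. Following Kalai and Lehrer (1993), he shows that play approaches Nash equilibrium, provided among other conditions that each menu contains the opponents' true strategy.

That proviso is circular, because the opponents' true strategy is generated by their own menus. Training cannot supply it directly. A model is trained on the behavior of earlier agents, and deploying it changes the behavior to be predicted. One can only hope that the gap closes as the cycle of deployment and retraining repeats. This leads to our question:

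> *When does training each generation to predict earlier generations' transcripts produce correct priors and equilibrium play?*

The obvious ways to do this are to replace old data with new, to accumulate all data, or to forget exponentially. All of them are unstable in a three-agent game with two actions and a unique equilibrium. We show that this failure comes from the weighting of the data. It disappears when a generation of age $j$ receives weight proportional to $1/j$, or more generally under any *scale-free* weighting.

Throughout, agents respond by softmax at a fixed positive temperature. In the self-training results, matches have a fixed finite length.

Our first contribution is a fixed-point theorem (Theorem 4.1). Take a smooth self-map of a compact convex set whose Jacobian never has a real eigenvalue of at least one. Iterating it on scale-free averages of its past outputs converges. The map need not be contractive, monotone or a gradient, and its complex eigenvalues may be arbitrarily large.

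Our second contribution derives the grain of truth (Theorem 5.2 and Corollary 5.3). Call a stage game *robustly unique* if its logit equilibrium is unique for every distribution of private action costs and every temperature. In every such game, myopic self-trained agents with vanishing training errors converge to correct priors and approximate Nash play. Each developer may choose its own scale-free weights, and training uses no payoff information.

Our third contribution determines the reach of the method (Theorem 6.1). For any game and any discount factors, scale-free weighting stabilizes every equilibrium that can be stabilized by a common weighting fixed in advance. Some games have no such equilibrium, so a guarantee of stability in all games is impossible.

Section 2 reviews related work and Section 3 gives the setup. Section 4 defines self-trained agents. Section 5 contains the global results, Section 6 the local criterion, and Section 7 the examples. Proofs are in the appendices.

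## 2 Related works

**Bayesian learning.** Kalai and Lehrer (1993) assume a grain of truth, and Jordan (1991) assumes that strategies form a Bayesian equilibrium. Nachbar (1997) and Foster and Young (2001) show how demanding accurate prediction is for rational players. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) construct rich self-consistent priors from a reflective oracle, which gives all players a common fixed point. We reach the fixed point by training on data, in a restricted class of games. The final step, from correct priors to Nash play, is the classical one.

**Learning dynamics.** Stochastic fictitious play converges in zero-sum, potential and supermodular games (Hofbauer and Sandholm, 2002). Fictitious play cycles in the games of Shapley (1964) and Jordan (1993). Hart and Mas-Colell (2003) use Jordan's game to prove an impossibility theorem for uncoupled dynamics whose state is the current strategy profile. Our process keeps a long memory and so lies outside their class.

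Those two games can be handled by player-specific time scales (Leslie and Collins, 2003) or tuned derivative terms (Shamma and Arslan, 2005). Toonsi and Shamma (2023) stabilize mixed equilibria locally with dynamics designed for the game. Random hypothesis testing (Foster and Young, 2003) and forecasts computed from Brouwer fixed points (Kakade and Foster, 2008) keep play near equilibrium most of the time in all games. Our rule is a fixed weighted average, with no tuning, testing or fixed-point computation.

**Averaged iterations and long memory.** Iteration on averages goes back to Mann (1953). Uniform averaging is governed locally by the E-stability condition that all eigenvalues have real part below one (Evans and Honkapohja, 2001). The closest antecedent of our local criterion is Matignon's (1996) theorem on linear fractional-order systems, whose sector of unstable eigenvalues shrinks to a ray as the order tends to zero. Conditions similar to our global one are known to give *uniqueness* (Gale and Nikaidô, 1965; Kellogg, 1976). Theorem 4.1 obtains global nonlinear *convergence* from such a condition. Its proof uses the homotopy of Harsanyi's (1975) tracing procedure.

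**Training on model-generated data.** Perdomo et al. (2020) prove that retraining converges when the data respond weakly enough to the model. Work on model collapse compares replacing data with accumulating it (Shumailov et al., 2024; Gerstgrasser et al., 2024). Strategic responses can be strong, and we show that neither choice is then adequate.

## 3 Setup

### 3.1 Repeated game

Agents $i=1,\dots,N$ have finite action sets $A_i$, and $A=\prod_iA_i$. A *match* lasts $T<\infty$ rounds, and actions are publicly observed. Let $H$ be the set of histories of length less than $T$.

At the start of a match, agent $i$ privately draws a type $\theta$ from a distribution $\nu_i$ on a finite set $\Theta_i$. The draws are independent, and we write $\Theta=\prod_i\Theta_i$. Type $\theta$ has stage payoff $u_i^\theta:A\to\mathbb R$. Agent $i$ has discount factor $\lambda_i\in[0,1]$ and is *myopic* if $\lambda_i=0$.

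### 3.2 Strategy

A strategy is a map $H\to\Delta(A_i)$. Let $\mathcal F$ be the set of strategy profiles with full support at every history. If type $\theta$ uses the full-support strategy $\sigma_i^\theta$, an observer sees the *public strategy*

$$
f_i(h)=\sum_\theta\nu_i(\theta\mid h)\,\sigma_i^\theta(h),\qquad
\nu_i(\theta\mid h)\propto\nu_i(\theta)\prod_s\sigma_i^\theta(h^s)(a_i^s).
\tag{1}
$$

Here $h^s$ is the part of $h$ before round $s$, and $a^s$ is the action profile in that round. Because types are independent, $\bigotimes_if_i(h)$ is the conditional law of the next action profile. Thus $f$ is exactly what next-token prediction on unlabeled transcripts estimates.

### 3.3 Responses and equilibrium

Fix a temperature $\tau>0$. Given a hypothesis $g\in\mathcal F$, type $\theta$ of agent $i$ computes

$$
Q(h,a_i)=\mathbb E_{a_{-i}\sim g_{-i}(h)}\big[u_i^\theta(a)+\lambda_iV(h,a)\big],\qquad
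V(h)=\tau\log\sum_{a_i}e^{Q(h,a_i)/\tau},
$$

with $V=0$ after the last round. Its *response* is $R_i^\theta(g,h)=\operatorname{softmax}(Q(h,\cdot)/\tau)$. The response is smooth in $g$, and its probabilities are bounded away from zero uniformly in $g$. It maximizes payoff plus $\tau$ times entropy, so it loses at most $\tau\log|A_i|$ per round against $g$.

Let $\Phi(g)$ be the public strategy profile obtained when every type plays its response to $g$.

**Definition 1 (Self-consistency).** A profile $f^*\in\mathcal F$ is *self-consistent* if $\Phi(f^*)=f^*$.

At such a profile every type responds to the true behavior of its opponents after every history. It is a logit version of Bayesian equilibrium.

## 4 Self-Trained Agents

### 4.1 Posterior sampling over earlier generations

A *weighting rule* is a sequence of probability vectors $(w_{n,k})_{0\le k<n}$, $n\ge1$, such that $w_{n,k}\to0$ as $n\to\infty$ for each fixed $k$. The rule is fixed in advance. The developer of agent $i$ uses a rule $w^i$.

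**Definition 2 (Self-training).** Start from any checkpoint $g^0\in\mathcal F$. For $n\ge1$:

1. Agent $i$ of generation $n$ has the menu $g^0,\dots,g^{n-1}$ and the prior $(w^i_{n,k})_k$.
2. At each history $h$ it draws $k$ from its posterior, which is proportional to $w^i_{n,k}\mathcal L_i(g^k,h)$. Here $\mathcal L_i(g,h)$ is the likelihood under $g$ of the opponents' actions in $h$. It then plays $R_i^\theta(g^k,h)$.
3. This defines type strategies $\sigma_i^{n,\theta}$ and a public profile $f^n$. Training on the transcripts yields a checkpoint $g^n\in\mathcal F$, with *training error* $g^n-f^n$.

Step 2 is Kang's posterior-sampling best response, redrawn in each round and with a softmax in place of the exact maximum. No generation is assumed to have its own behavior on its menu.

**Definition 3 (Scale-free rule).** A rule is *scale-free* if $w_{n,k}=q_{n-k}/Z_n$, where $q_1\ge q_2\ge\dots>0$, $Z_n=q_1+\dots+q_n$, and

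$$
Z_n\to\infty,\qquad nq_n/Z_n\to0 .
$$

The main example is the *harmonic rule* $q_j=1/j$. Under a scale-free rule, every age band $[j,2j]$ eventually carries a negligible share of the weight.

### 4.2 Scale-free averaging finds fixed points

Split $\mathbb R^d$ into $B$ blocks and give block $b$ a scale-free rule $w^b$. For a sequence $x_0,x_1,\dots$, let $\bar x_n$ be the vector with blocks $\sum_{k<n}w^b_{n,k}x^b_k$.

Call a matrix $J$ *non-amplifying* if $I-SJ$ is invertible for every

$$
S=\operatorname{diag}(s_1I,\dots,s_BI),\qquad s_b\in[0,1].
$$

When $B=1$, this says that $J$ has no real eigenvalue in $[1,\infty)$.

**Theorem 4.1 (Scale-free averaging).** *Let $F$ be a $C^1$ map from an open subset of $\mathbb R^d$ to $\mathbb R^d$, and write $\zeta_n=x_n-F(\bar x_n)$ for $n\ge1$.*

*(a) Let $K$ be a product of compact convex sets, one per block, on which $F$ is defined and $DF$ is non-amplifying. If all $x_n\in K$ and $\zeta_n\to0$, then $x_n$ and $\bar x_n$ converge to a fixed point of $F$. If $\zeta_n=O(n^{-\beta})$ with $0<\beta<1$, both converge at rate $O(n^{-\beta})$.*

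*(b) Let $x^*$ be a fixed point at which $DF$ is non-amplifying. There are $C,r>0$ with the following property. If $\|x_0-x^*\|$ and all $\|\zeta_n\|$ are at most $\eta\le r$, then $\|x_n-x^*\|\le C\eta$ for all $n$.*

An ordinary average reacts with a delay, and delay can turn a rotation into an outward spiral. A scale-free average has no characteristic delay. Seen from any one time scale, almost all of its weight is either much more recent or much older. If there is no faster motion, the recent part tracks the present and the old part is constant. Hence $p=\bar x_n$ approximately satisfies

$$
p-SF(p)=\text{constant}.
$$

Solutions of this equation are isolated, so $p$ cannot move on that scale either. Appendix A turns this into an induction from the fastest scale to the slowest.

## 5 Nash convergence without an assumed grain of truth

In this section agents are myopic, and a type is a private vector of action costs:

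$$
u_i^\theta(a)=u_i(a)-c_i^\theta(a_i).
\tag{2}
$$

### 5.1 Robust uniqueness

**Definition 4 (Robust uniqueness).** The stage game $u$ is *robustly unique* if, for every $\tau>0$ and all finitely supported distributions of cost vectors $c_i\in\mathbb R^{A_i}$, the equations

$$
p_i=\mathbb E_{c_i}\operatorname{softmax}\big((u_i(\cdot,p_{-i})-c_i)/\tau\big),\qquad i=1,\dots,N,
\tag{3}
$$

have exactly one solution.

Equation (3) defines a logit equilibrium (McKelvey and Palfrey, 1995). The definition is static, but it has a differential form.

Let $G(p)$ be the derivative of $p\mapsto(u_i(\cdot,p_{-i}))_i$ on the tangent space of $\prod_i\Delta(A_i)$. For each pair $e$ of distinct actions of the same agent, let $b_e$ be the difference of their unit vectors. For weights $\omega_e\ge0$, put

$$
D(\omega)=\sum_e\omega_eb_eb_e^{\top}.
$$

**Lemma 5.1 (Uniqueness rules out amplification).** *A game is robustly unique if and only if $\det(I-D(\omega)G(p))>0$ for every interior $p$ and every $\omega\ge0$. In particular, the following games are robustly unique.*

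1. *Two-agent zero-sum games, and games that are sums of pairwise zero-sum games.*
2. *Two-action games without a positive feedback loop. Precisely, let $\gamma_{ii'}(p)$ be the derivative of agent $i$'s payoff gain from its first action with respect to the probability that $i'$ plays its first action. The condition is that the product of the $\gamma$'s around every directed cycle of distinct agents is nonpositive, at every $p$.*

The second class is the game version of Thomas's rule for regulatory networks (Soulé, 2003). It allows negative feedback loops of any length and strength, and it includes Jordan's game.

### 5.2 From self-training to Nash convergence

**Theorem 5.2 (Global convergence of self-training).** *Let agents be myopic, with payoffs (2) and $u$ robustly unique. Let each developer use any scale-free rule, and suppose $g^n-f^n\to0$.*

*Then, for every $T$, every $\tau>0$ and every $g^0\in\mathcal F$, the profile $f^n$ converges to the unique self-consistent profile $f^*$, and $\sigma_i^{n,\theta}\to R_i^\theta(f^*,\cdot)$. If the training errors are $O(n^{-\beta})$ with $0<\beta<1$, then $f^n-f^*=O(n^{-\beta})$.*

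Developers may also have different initial checkpoints and different training errors. The proof is unchanged.

**Corollary 5.3 (Grain of truth and Nash play).** *Under the assumptions of Theorem 5.2, the following hold.*

1. *For every $\delta>0$ and all large $n$, every type of generation $n$ assigns to every set of transcripts at least $1-\delta$ times its true probability given that type.*
2. *Suppose all $u_i^\theta$ take values in $[0,1]$, and let $\varepsilon>0$. Call a round* bad *if the agents' mixed actions are not a $(\tau\log\max_i|A_i|+\varepsilon)$-Nash equilibrium of the stage game at the realized types. Then*

$$
\limsup_{n\to\infty}\ \mathbb E[\text{number of bad rounds in a match of generation }n]\le\frac{2\log|\Theta|}{\varepsilon^2}.
$$

In a finite match, any full-support prior dominates the truth by some factor, which may be exponentially small in $T$. Part 1 says that self-training raises this factor to one. That is why the bound in part 2 does not depend on $T$. The number of generations required may depend on $T$, $\tau$ and the game, and we do not estimate it.

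### 5.3 Learning within a single match

The same mechanism works without retraining, when the weights are applied to the rounds of one infinite match.

**Corollary 5.4 (Harmonic fictitious play).** *Let $u$ be robustly unique and $\tau>0$. Actions in round $0$ are arbitrary. In round $n\ge1$, let $p_{n,i}$ be the harmonically weighted frequency of agent $i$'s past realized actions. Let each agent $i$ independently play $\operatorname{softmax}(u_i(\cdot,p_{n,-i})/\tau)$. Then the mixed actions converge almost surely to the logit equilibrium of $u$.*

Each agent here needs only its own payoffs and the observed actions.

## 6 Extension to forward-looking agents and arbitrary games

We now allow arbitrary payoffs $u_i^\theta$ and arbitrary discount factors. There may be many self-consistent profiles, including ones supported by threats. We ask which of them can survive retraining. In Sections 6 and 7, stability refers to a rule used by all developers.

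**Definition 5 (Stability).** A self-consistent profile $f^*$ is *stable* under a rule if there are $C,r>0$ with the following property. If $\|g^0-f^*\|$ and all $\|g^n-f^n\|$ are at most $\eta\le r$, then $\|f^n-f^*\|\le C\eta$ for all $n$.

**Theorem 6.1 (Exact criterion for stability).** *For a self-consistent profile $f^*$, the following are equivalent.*

1. *$f^*$ is stable under some common weighting rule.*
2. *$D\Phi(f^*)$ has no real eigenvalue in $[1,\infty)$.*
3. *$f^*$ is stable under every common scale-free rule.*

*If these conditions hold, the rule is scale-free, $\eta$ is small enough and the training errors vanish, then $f^n\to f^*$.*

A real eigenvalue of at least one describes a belief error that causes behavior to err in the same direction by at least as much. No common average of past data can correct such an error. Scale-free weights remove every other local instability, without being tuned to the game.

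**Remark.** Suppose each agent has one type and $f^*$ repeats a logit equilibrium of the stage game. Then $V(h)$ depends only on the length of $h$, and the response at $h$ depends only on the hypothesis at $h$ and its extensions. So $D\Phi(f^*)$ is block triangular, with the one-shot logit Jacobian in every diagonal block. The criterion can therefore be checked in the stage game, for all discount factors.

## 7 Examples

Each agent has a single type in this section. A *running average* is a weighting rule with

$$
w_{n+1,n}=\alpha_n,\qquad w_{n+1,k}=(1-\alpha_n)w_{n,k}\quad(k<n).
$$

Replacing data is $\alpha_n=1$, accumulating it is $\alpha_n=1/(n+1)$, and exponential forgetting has constant $\alpha_n$.

### 7.1 Ring games

There are $N\ge3$ agents with two actions each. Agent $i<N$ earns $1$ for matching agent $i+1$, and agent $N$ earns $1$ for mismatching agent $1$. All other payoffs are $0$. For $N=3$ this is Jordan's game. The only feedback loop is negative, so Theorem 5.2 applies, and $f^*$ is uniform play.

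**Proposition 7.1 (Other weightings fail).**

1. *In any game, if $D\Phi(f^*)$ has an eigenvalue with real part above $1$, then $f^*$ is unstable under every running average. This happens in the ring with $N=3$ and $\tau<1/4$.*
2. *Let $w_{n,k}\propto(n-k)^{-\alpha}$ with $\alpha\ne1$. For every $\tau_0>0$ there are a ring and a temperature $\tau<\tau_0$ at which $f^*$ is unstable.*

Thus $1/\text{age}$ is the only power law that is stable in all robustly unique games at all temperatures.

### 7.2 Shapley's game

Two agents choose from $\mathbb Z_3$, with payoffs $\mathbf 1[a_1=a_2]$ and $\mathbf 1[a_2=a_1+1]$. At uniform play the one-shot Jacobian is

$$
\frac1{3\tau}\begin{pmatrix}0&I\\P&0\end{pmatrix},
$$

where $P$ is the cyclic shift on vectors with zero sum. Its eigenvalues are $\pm e^{\pm\mathrm i\pi/3}/(3\tau)$. None is real, so uniform play is stable under every scale-free rule, at all temperatures and discount factors. For $\tau<1/6$ it is unstable under every running average.

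### 7.3 A game that no common rule stabilizes

**Proposition 7.2 (No guarantee for all games).** *Let three myopic agents choose $a_i\in\{-1,1\}$, with*

$$
u_1=a_1(6a_2-12a_3),\qquad u_2=6a_2a_1,\qquad u_3=a_3a_2 .
$$

*For $\tau\le1$ there is exactly one self-consistent profile, and it is unstable under every common weighting rule.*

Uniqueness at the given payoffs is therefore not enough for stability.

## 8 Conclusion

For myopic agents in robustly unique games, a grain of truth can be obtained by training. Predicting earlier generations' transcripts produces it when the data are weighted without a characteristic age. For forward-looking agents and general games, the same weights stabilize every equilibrium that any fixed common weighting can.

The results concern a fixed temperature and, for self-training, a fixed match length. We leave open global convergence for forward-looking agents, global convergence in games with several equilibria, and bounds on the initial transient.

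## Appendix A. Scale-free averaging

The norm of a vector is the maximum of the Euclidean norms of its blocks. Define

$$
\varepsilon_t=\max_b\max_{j\le t}\ jq^b_j/Z^b_t\le1 .
$$

Then $\varepsilon_t\to0$. For bounded $j$ this follows from $Z^b_t\to\infty$, and for large $j$ from $jq^b_j/Z^b_t\le jq^b_j/Z^b_j$.

For a given $t$, let $U=\lceil t\varepsilon_t\rceil$, and let $\kappa_j$ be the block-diagonal matrix with scalar blocks $q^b_j/Z^b_t$. Then $U/t\to0$ and

$$
\sum_{U<j\le t}\|\kappa_j\|\le\varepsilon_t\log(1/\varepsilon_t)\to0 .
$$

An estimate holds *on windows* if, for every fixed $R$, it holds uniformly over $t-RU\le m\le t$ as $t\to\infty$. On windows, $Z^b_m/Z^b_t\to1$. Hence every bounded sequence satisfies, on windows,

$$
\bar x_m=\sum_{j\le U}\kappa_jx_{m-j}+o(1).
\tag{4}
$$

**Lemma A.1 (No motion at any scale).** *Let $K$ and $F$ be as in Theorem 4.1(a). Let $t\to\infty$ along a sequence, and for each $t$ take points $x_m,p_m\in K$, $t/2\le m\le t$, which may depend on $t$. Suppose that on windows*

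$$
x_m=F(p_m)+o(1),\qquad p_m=\sum_{j\le U}\kappa_jx_{m-j}+o(1).
$$

*Then $p_t-p_{t-1}\to0$ and $x_t-p_t\to0$.*

*Proof.* **Constants.** Let $L\ge1$ be a Lipschitz constant of $F$ on $K$. Let $M\ge1$ bound both the diameter of $K$ and the norms of its points. By compactness, the matrices $(I-S\,DF(p))^{-1}$ are uniformly bounded. Since $DF$ is uniformly continuous and $K$ is convex, there are $c,\rho\in(0,1]$ such that, for all admissible $S$ and all $p,p'\in K$,

$$
\|p-p'\|\le\rho\ \Longrightarrow\ \|p-p'-S(F(p)-F(p'))\|\ge c\|p-p'\| .
\tag{5}
$$

Put $\delta=c\rho/(3LM)$.

**Scales.** Summed over blocks, the ages $1,\dots,U$ have total weight at most $B$, and each age has weight at most $B\varepsilon_t$. For large $t$, greedy grouping therefore gives integers

$$
1=j_0\le j_1\le\dots\le j_{\bar l}=U,\qquad \bar l=\lceil2B/\delta\rceil+1,
$$

such that each interval $(j_l,j_{l+1}]$ has weight at most $\delta$ in every block. The cutpoints depend on $t$, but their number does not. Define

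$$
\Omega_l=\sup_R\ \limsup_{t}\ \max\big\{\|p_m-p_{m-v}\|:\ t-RU\le m\le t,\ 1\le v\le j_l\big\}\le M .
$$

We show by induction that every $\Omega_l$ is zero.

**Old data are nearly constant.** Let $j'\ge0$ and $1\le v\le j'+1$. In each block, the sequence $\kappa_j\mathbf 1[j'<j\le U]$ has total variation at most $2\|\kappa_{j'+1}\|$, by monotonicity. Its $\ell_1$ distance from its shift by $v$ is thus at most $2v\|\kappa_{j'+1}\|\le2\varepsilon_t$. Therefore

$$
\Big\|\sum_{j'<j\le U}\kappa_j(x_{m-j}-x_{m-v-j})\Big\|\le2M\varepsilon_t .
\tag{6}
$$

Taking $j'=0$ and $v=1$ gives $\Omega_0=0$. In particular, $p_t-p_{t-1}\to0$.

**Induction step.** Suppose $\Omega_l=0$, and let $v\le j_{l+1}$. On windows,

$$
p_m-p_{m-v}=\sum_{j\le U}\kappa_j(x_{m-j}-x_{m-v-j})+o(1).
$$

Split the sum into three ranges. All estimates are uniform in $v$.

- For $j\le j_l$, the hypothesis $\Omega_l=0$ gives $x_{m-j}=F(p_m)+o(1)$ and $x_{m-v-j}=F(p_{m-v})+o(1)$. This range contributes $S(F(p_m)-F(p_{m-v}))+o(1)$, where $S=\sum_{j\le j_l}\kappa_j$ is admissible.
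- The range $j_l<j\le j_{l+1}$ contributes at most $\delta L\Omega_{l+1}+o(1)$ in norm.
- The range $j>j_{l+1}$ contributes $o(1)$, by (6).

By (5), whenever $\|p_m-p_{m-v}\|\le\rho$ we obtain

$$
\|p_m-p_{m-v}\|\le\frac{\rho}{3M}\,\Omega_{l+1}+o(1)\le\frac\rho3+o(1).
\tag{7}
$$

The left side is $0$ at $v=0$. Because $\Omega_0=0$, it changes by $o(1)$ when $v$ increases by one. So for large $t$ it cannot cross the gap between $\rho/2$ and $\rho$, and (7) holds for all $v\le j_{l+1}$. Hence $\Omega_{l+1}\le\Omega_{l+1}/3$, which gives $\Omega_{l+1}=0$.

**Conclusion.** From $\Omega_{\bar l}=0$ we get $x_{t-j}=x_t+o(1)$ uniformly in $j\le U$. Since $\sum_{j\le U}\kappa_j\to I$, it follows that $p_t=x_t+o(1)$. ∎

For $\beta\in[0,1)$, write $|y|_n=\max_{k\le n}(k+1)^\beta\|y_k\|$. In $(n+1)^\beta\bar x_n$, the ages $j\le n/2$ contribute at most $2|x|_n$. The ages $j>n/2$ contribute at most

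$$
\frac{2\varepsilon_n}{n}(n+1)^\beta\sum_{k=1}^nk^{-\beta}\,|x|_n\le\frac{4\varepsilon_n}{1-\beta}|x|_n .
\tag{8}
$$

So, with $\bar x_0=0$, we have $|\bar x|_n\le C_1|x|_n$ for $C_1=2+4/(1-\beta)$.

**Lemma A.2 (Linear estimate).** *If $J$ is non-amplifying and $\beta\in[0,1)$, there is $C_0$ such that $|x|_n\le C_0|x-J\bar x|_n$ for all sequences $x$ and all $n$.*

*Proof.* Otherwise there are sequences $x$ and indices $n$ with $|x|_n=1$ and $|x-J\bar x|_n\to0$. Let $t\le n$ attain the maximum in $|x|_n$. Then $t\to\infty$, because each $x_k$ is a fixed linear function of the first $k+1$ terms of $x-J\bar x$.

Put $y_m=(t+1)^\beta x_m$ and $p_m=(t+1)^\beta\bar x_m$. For $t/2\le m\le t$ these lie in the ball of radius $2C_1$, and $y_m=Jp_m+o(1)$.

Relation (4) also holds for them on windows. The ages in $(U,m/2]$ have total weight $o(1)$ and terms of norm at most $4$. The ages above $m/2$ contribute $o(1)$ by (8).

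Lemma A.1, applied to $F(p)=Jp$, gives $y_t-p_t\to0$. Hence $(I-J)p_t\to0$, so $p_t\to0$ and $y_t\to0$. This contradicts $\|y_t\|=1$. ∎

**Proof of Theorem 4.1.** For (a), apply Lemma A.1 with $p_m=\bar x_m$, using (4). It gives $F(\bar x_t)-\bar x_t\to0$ and $\bar x_t-\bar x_{t-1}\to0$. Every limit point of $\bar x_t$ is therefore a fixed point. By (5) with $S=I$, distinct fixed points in $K$ are more than $\rho$ apart. So $\bar x_t$ converges to one of them, and so does $x_t$.

For the remaining claims, move the fixed point to $0$ and let $J=DF(0)$. Choose $r_0>0$ such that

$$
\|F(p)-Jp\|\le\frac{\|p\|}{2C_0C_1}\qquad\text{for }\|p\|\le r_0 .
$$

In (a), this bound applies to all but finitely many $\bar x_n$. If $\zeta_n=O(n^{-\beta})$, Lemma A.2 gives $|x|_n\le C'+|x|_n/2$ with $C'$ independent of $n$. This proves the rate for $x_n$, and hence for $\bar x_n$.

For (b), take $\beta=0$ and $r=r_0/(2C_0)$, noting that $C_0\ge1$. Suppose $\|x_k\|\le r_0$ for all $k<n$. Then $\|\bar x_k\|\le r_0$ for all $k\le n$, and Lemma A.2 gives $|x|_n\le C_0\eta+|x|_n/2$. Thus $|x|_n\le2C_0\eta\le r_0$, which completes the induction. ∎

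## Appendix B. Proofs for games

### B.1 Posterior sampling as an averaged iteration

For $g\in\mathcal F$, let $\Gamma(g)$ be the array of positive vectors

$$
\Gamma(g)_{i,\theta,h}=\mathcal L_i(g,h)\,R_i^\theta(g,h)\in\mathbb R^{A_i}.
$$

Given any such array $z$ with positive entries, normalize each $z_{i,\theta,h}$ to a probability vector $\sigma_i^\theta(h)$. Let $\Lambda(z)\in\mathcal F$ be the resulting public profile (1). Both maps are smooth, and $\Phi=\Lambda\circ\Gamma$.

Put $x_n=\Gamma(g^n)$, with one block per agent. By Bayes' rule, $\sigma_i^{n,\theta}(h)$ is the normalization of $\sum_kw^i_{n,k}\Gamma(g^k)_{i,\theta,h}$. Hence, with $F=\Gamma\circ\Lambda$,

$$
f^n=\Lambda(\bar x_n),\qquad \zeta_n=x_n-F(\bar x_n)=\Gamma(g^n)-\Gamma(f^n).
\tag{9}
$$

Each $f^n_i(h)$ is a mixture of responses, so its probabilities are bounded away from zero uniformly in $n$.

We also use the derivative of softmax. At a point where its value is $y$, this derivative is

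$$
\operatorname{diag}(y)-yy^\top=\sum_{e=\{a,a'\}}y_ay_{a'}\,b_eb_e^\top .
\tag{10}
$$

### B.2 Proofs for Section 5

**Proof of Lemma 5.1.** Let $\Psi(p)$ be the right side of (3). It maps $\prod_i\Delta(A_i)$ smoothly into its relative interior. The fixed-point index theorem says that, if $\det(I-D\Psi)\ne0$ at every fixed point, then the signs of these determinants sum to $1$.

By (10), $D\Psi(p)=D(\omega)G(p)$ for some $\omega\ge0$. So the determinant condition implies uniqueness.

For the converse, fix an interior $p$ and put $P(\omega)=\det(I-D(\omega)G(p))$. Each $\omega_e$ multiplies a matrix of rank at most one, so $P$ is affine in each variable. Also $P(0)=1$.

Suppose $P(\omega)\le0$ for some $\omega\ge0$. Then some monomial of $P$ has a negative coefficient. Set its variables to a common large value and all other variables to zero. This gives $\omega\ge0$ with $P(\omega)<0$.

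We realize this $\omega$ by a cost distribution. Take $\tau$ small, and give agent $i$ the following types, with a large cost $M$.

- For each pair $e\subseteq A_i$, a type of mass $4\tau\omega_e$. Its cost is $u_i(a,p_{-i})$ at each $a\in e$, and $M$ elsewhere.
- For each $a\in A_i$, a type of mass $p_i(a)-2\tau\sum_{e\ni a}\omega_e>0$. Its cost is $0$ at $a$, and $M$ elsewhere.

The masses sum to one. As $M\to\infty$, the map $\Psi$ converges in $C^1$. In the limit, at $p$, each type of the first kind mixes equally on its pair and each type of the second kind plays its action. So the limit map fixes $p$, and by (10) its derivative there is $D(\omega)G(p)$.

Since $P(\omega)<0$, for large finite $M$ there is a nearby fixed point with $\det(I-D\Psi)<0$. By the index theorem it is not the only one. Hence $u$ is not robustly unique.

In class 1, $\langle v,Gv\rangle=0$ for every tangent vector $v$. If $v=D(\omega)Gv$, then $\langle D(\omega)Gv,Gv\rangle=0$. As $D(\omega)$ is positive semidefinite, $v=D(\omega)Gv=0$. So $P$ never vanishes on $\omega\ge0$, and it is positive by continuity.

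In class 2, $P(\omega)=\det(I-(\omega_i\gamma_{ii'})_{i,i'})$. Expand the determinant over families of disjoint cycles. Each cycle contributes the factor $-\prod\omega_i\gamma_{ii'}\ge0$, and the empty family contributes $1$. So $P\ge1$. ∎

**Proof of Theorem 5.2.** The training errors vanish and every checkpoint has full support. So all $g^n$ and $f^n$ lie in a compact convex set $\mathcal G\subset\mathcal F$. Let $K$ be the product over $i$ of the convex hulls of the $i$-th blocks of $\Gamma(\mathcal G)$. It is compact, has positive entries, and contains every $x_n$. By (9), $\zeta_n=O(\|g^n-f^n\|)$.

We check that $DF$ is non-amplifying. Let $z\in K$ and $g=\Lambda(z)$. Then

$$
\det(I-S\,DF(z))=\det\big(I-D\Lambda(z)\,S\,D\Gamma(g)\big).
$$

Because agents are myopic, $\Gamma(g)$ at $h$ depends on $g$ only at $h$ and its prefixes. Likewise $\Lambda(z)$ at $h$ depends on $z$ only at $h$ and its prefixes. The matrix $D\Lambda\,S\,D\Gamma$ is therefore block triangular, with one diagonal block for each history.

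To compute that block, perturb $g(h)$ by a tangent vector $v$. The likelihood $\mathcal L_i(g,h)$ and the type posterior $\nu_i(\cdot\mid h)$ do not change, and the change in each response has zero sum. The resulting change in agent $i$'s component at $h$ is

$$
s_i\sum_\theta\nu_i(\theta\mid h)\,\frac{\mathcal L_i(g,h)}{\tau\|z_{i,\theta,h}\|_1}
\Big(\operatorname{diag}(R_i^\theta)-R_i^\theta(R_i^\theta)^\top\Big)\big(G(g(h))v\big)_i ,
$$

where $R_i^\theta=R_i^\theta(g,h)$. By (10), the block equals $D(\omega)G(g(h))$ for some $\omega\ge0$. Lemma 5.1 now shows that the determinant is a product of positive factors.

Theorem 4.1(a) gives $\bar x_n\to z^*=F(z^*)$, at the stated rate. Put $f^*=\Lambda(z^*)$. Then $z^*=\Gamma(f^*)$ and $\Phi(f^*)=f^*$. The claims about $f^n$ and $\sigma_i^{n,\theta}$ follow from (9) and normalization.

For uniqueness, use induction on the length of $h$. In any self-consistent profile, $f^*(h)$ solves (3) for the cost distributions $\nu_i(\cdot\mid h)$. These are determined by $f^*$ at shorter histories, and the solution of (3) is unique. ∎

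**Proof of Corollary 5.3.** We have $g^k\to f^*$, and each fixed checkpoint loses its weight. So a type's subjective law of the transcript and the true law given that type converge to the same limit. This limit has full support on the finite set $A^T$, which proves part 1.

For part 2, consider first the limiting strategies. Let $\Delta_t$ be the total variation distance in round $t$ between the joint mixed action of the realized types and $\bigotimes_if_i^*(h^t)$. Pinsker's inequality and the chain rule for mutual information give

$$
2\sum_t\mathbb E\Delta_t^2\le I(\text{types};\text{transcript})\le\log|\Theta| .
$$

So the expected number of rounds with $\Delta_t\ge\varepsilon/2$ is at most $2\log|\Theta|/\varepsilon^2$.

In any other round, agent $i$ gains at most $\tau\log|A_i|+2\Delta_t<\tau\log|A_i|+\varepsilon$ by deviating. There are finitely many types and histories, so these strict inequalities persist for large $n$. The joint law of types and transcripts also converges, and the bound follows. ∎

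**Proof of Corollary 5.4.** Let $F$ be the one-shot logit response, in affine coordinates on $\prod_i\Delta(A_i)$. Its image lies in a compact convex set $K$ of interior profiles. By (10) and Lemma 5.1, $DF$ is non-amplifying on $K$.

Choose $x_0\in K$, and let $x_n=F(p_n)$ be the mixed action profile in round $n\ge1$. Identifying actions with unit vectors,

$$
p_n-\bar x_n=\sum_{k<n}w_{n,k}(a^k-x_k).
$$

The term $k=0$ tends to zero. The other terms are weighted martingale differences, with $\sum_kw_{n,k}^2=O(1/\log^2n)$. By Azuma's inequality, a coordinate of their sum exceeds $\varepsilon$ in absolute value with probability at most $2\exp(-c\varepsilon^2\log^2n)$, for an absolute constant $c>0$.

These probabilities are summable. So almost surely $p_n-\bar x_n\to0$, and hence $x_n-F(\bar x_n)\to0$. Apply Theorem 4.1(a) on each such path. ∎

### B.3 Proofs for Sections 6 and 7

**Proof of Theorem 6.1.** Put $J=D\Phi(f^*)$ and $z^*=\Gamma(f^*)$. Since the rule is common, we use a single block.

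*(2) implies (3).* The matrices $DF(z^*)=D\Gamma\,D\Lambda$ and $J=D\Lambda\,D\Gamma$ have the same nonzero eigenvalues. For small $\eta$, (9) gives $\zeta_n=O(\eta)$ uniformly in $n$. So Theorem 4.1(b) proves stability.

For the final claim of the theorem, choose a closed ball around $z^*$ on which $DF$ is non-amplifying and $z^*$ is the only fixed point. For small $\eta$ the sequence stays in this ball, and Theorem 4.1(a) applies.

*(3) implies (1)* because the harmonic rule is scale-free.

*(1) implies (2).* Fix a final generation $n'$. Take initial error $\eta d_0$ and training errors $\eta d_n$ for $n\le n'$, and differentiate at $\eta=0$. By (9), the derivatives $y_n$ of $g^n$ satisfy

$$
y_0=d_0,\qquad y_n=J\sum_{k<n}w_{n,k}y_k+d_n .
$$

Stability bounds $\max_n\|y_n\|$ by $(C+1)\max_n\|d_n\|$.

Let $\mu$ be any eigenvalue of $J$. Apply this bound to the real and imaginary parts of multiples of an eigenvector. We obtain a constant $C'$ such that all complex scalar sequences satisfy, for every $n'$,

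$$
y_0=d_0,\quad y_n=\mu\sum_{k<n}w_{n,k}y_k+d_n
\quad\Longrightarrow\quad
\max_{n\le n'}|y_n|\le C'\max_{n\le n'}|d_n| .
\tag{11}
$$

Suppose $\mu\ge1$ is real, and take every $d_n=1$. Then $y_n$ is positive and bounded. Each fixed generation loses its weight, so $\liminf y_n\ge\mu\liminf y_n+1$. This is impossible. ∎

**Proof of Proposition 7.1.** In each case we contradict (11). In the ring, the one-shot Jacobian is $1/(2\tau)$ times a signed cyclic shift whose $N$-th power is $-I$. So $\mu=e^{\mathrm i\pi/N}/(2\tau)$ is an eigenvalue.

*Part 1.* Take $d_0=1$ and $d_n=0$ afterwards. The averages satisfy $\bar y_1=1$ and

$$
\bar y_{n+1}=\big(1+\alpha_n(\mu-1)\big)\bar y_n .
$$

Every fixed generation loses its weight, which forces $\sum_n\alpha_n=\infty$. If $\operatorname{Re}\mu>1$, then $|\bar y_n|\to\infty$. In the ring with $N=3$, $\operatorname{Re}\mu=1/(4\tau)$.

*Part 2, $\alpha>1$.* Let $Z=\sum_jj^{-\alpha}$, and choose $\tau<\tau_0$ with $|\mu|\ge6Z$. With the same $d$, induction gives

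$$
|y_n|\ge6\Big(|y_{n-1}|-\sum_{j=2}^n|y_{n-j}|\Big)\ge4|y_{n-1}| .
$$

So $y_n$ is unbounded.

*Part 2, $\alpha<1$.* For $\operatorname{Re}z>0$ define

$$
\psi(z)=(1-\alpha)\int_0^1v^{-\alpha}(1-v)^z\,dv .
$$

This function is holomorphic and nonconstant. On the positive real axis it is positive and tends to $0$. By the open mapping theorem, there are $z$ with $\operatorname{Re}z>0$, an integer $N\ge3$ and $\tau<\tau_0$ such that

$$
\psi(z)=2\tau e^{-\mathrm i\pi/N}=1/\mu .
$$

Take $y_n=(n+1)^z$. Convergence of Riemann sums gives $\sum_kw_{n,k}y_k=(\psi(z)+o(1))\,y_n$. Hence $d_n=o(n^{\operatorname{Re}z})$, while $|y_n|=(n+1)^{\operatorname{Re}z}$. This contradicts (11). ∎

**Proof of Proposition 7.2.** At every history of a self-consistent profile, the mean actions satisfy

$$
m_1=\tanh\frac{6m_2-12m_3}\tau,\qquad m_2=\tanh\frac{6m_1}\tau,\qquad m_3=\tanh\frac{m_2}\tau .
$$

If $m_1>0$, then $m_2>0$ and $m_3\ge m_2\tanh1>m_2/2$, which forces $m_1<0$. By symmetry $m_1<0$ is also impossible. So $m=0$ is the only solution.

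At $m=0$, the characteristic polynomial of $\tau$ times the one-shot Jacobian is $x^3-36x+72$. It equals $8$ at $x=2$ and $-9$ at $x=3$. So $D\Phi(f^*)$ has a real eigenvalue above $2/\tau>1$, and Theorem 6.1 applies. ∎
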